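\documentclass[twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{mydef}{Definition}
\newtheorem{myeg}{Example}
\newtheorem{myrek}{Remark}
\newtheorem{myprb}{Problem}
\newtheorem{mycom}{Complexity Analysis}
\newcommand{\val}{\mathrm{val}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cV}{\mathcal V}
\newcommand{\cP}{\mathcal P}
\newcommand{\cW}{\mathcal W}
\newcommand{\cN}{\mathcal N}
\newcommand{\Ex}{\mathbb E}
\newcommand{\eps}{\varepsilon}

\title{Verification and Synthesis of Randomized State Attacks on Discrete Event Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A state attack tells an intruder whether the current state of a system lies in a given set. Li and Hadjicostis asked when a bounded number of such attacks can force a violation of anonymity or opacity, whatever the system does. This paper answers the question for intruders that randomize. The system is a nondeterministic finite automaton with observable events and no deadlocks, and its run does not depend on the attacks. We first show that one randomly timed attack can violate opacity with probability arbitrarily close to one where a deterministic intruder needs exponentially many attacks. The value of a system is the supremum of the success probabilities that can be guaranteed on all runs. We prove that deciding whether the value equals one is coNEXPTIME-complete. Hardness holds for opacity with a single attack, and for anonymity when the number of attacks is part of the input. We also prove that the value can be computed to any prescribed accuracy, together with a near-optimal attack strategy, although we give no bound on the running time. Neither result needs a mixing assumption or a time horizon. In contrast, the optimal success probability cannot be approximated once the transition probabilities of the system are fixed.
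\end{abstract}

\section{Introduction}

Opacity and anonymity require that an observer of a discrete event system never becomes certain of a secret or of the exact current state, respectively \cite{Had,Yin}. They are usually studied for observers that only read events. Li and Hadjicostis \cite{LH} introduced a stronger intruder, which may also launch up to $D$ \emph{state attacks}. Each attack reveals whether the current state belongs to a given set. Their central question is whether the attacks can be timed so that a violation follows on every behavior of the system. They study it for deterministic strategies by means of a finite attack-observer.

Several other lines of work limit the observations of an agent. Costly sensor activation for diagnosis is treated in \cite{TT,CT}. The work in \cite{BG} minimizes the number of state disclosures that a controller needs in order to reach a goal almost surely. Attackers with finitely many observations of a timed automaton are considered in \cite{ADL}, and opacity of probabilistic systems is quantified in \cite{BMS}. To our knowledge, randomly timed state attacks on a worst-case run have not been analyzed.

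A deterministic analysis in effect lets the system foresee when it will be attacked, and it can therefore overstate security. Once the intruder tosses coins, we obtain a game of unbounded duration in which both players have private information: the system hides its states, and the intruder hides its attacks. Such games are algorithmically intractable in general. Already for probabilistic automata, it is undecidable whether the value is one \cite{GO}, and the value cannot be approximated \cite{MHC}. A related threshold problem for randomized resolution of nondeterminism is undecidable too \cite{PPS}. Positive results restrict the transition structure, for instance by leaktightness \cite{KG}, by recurring revelations of the state \cite{BFG}, or by a Doeblin condition \cite{CLSZ}.

This paper allows every deadlock-free automaton with observable events. It also allows several attack sets, an extension proposed in \cite{LH}. Let $\val$ be the supremum of the success probabilities that a randomized intruder can guarantee on all runs. The contributions are the following.
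\begin{enumerate}
\item For opacity, one randomized attack can give $\val=1$ where exponentially many deterministic attacks are needed (Proposition~\ref{prop:gap}).
\item A necessary and sufficient condition for $\val=1$ is given in terms of finite graphs (Theorem~\ref{thm:char}). Deciding $\val=1$ is coNEXPTIME-complete, for opacity already when $D=1$, and for anonymity when $D$ is part of the input (Theorem~\ref{thm:complexity}).
\item An algorithm computes $\val$ to any prescribed accuracy and synthesizes a near-optimal attack strategy (Theorem~\ref{thm:approx}). We prove that it terminates, but do not bound its running time.
\end{enumerate}
Both algorithms rest on replacing an arbitrary random behavior of the system by a finitely described one. The main obstacle is that the intruder can wait for arbitrarily rare observations, so the replacement must be safe after every history and not merely on average. We use the classical prediction process \cite{Knight}, elementary ergodic theory, and words of minimal rank as in finite semigroup theory. Coupling with a discretized process over blocks also appears in \cite{CLSZ}, where mixing is assumed.

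\section{Preliminaries}

Let $G=(X,E,\delta,X_0)$ be a nondeterministic finite automaton (NFA) with $n=|X|$ and $X_0\ne\emptyset$. Throughout, all events are observable and every state has an outgoing transition. We extend $\delta$ to sets and words, and write $\delta_v:2^X\to2^X$ for the map $S\mapsto\delta(S,v)$.

A \emph{run} is an infinite sequence $x_0e_1x_1e_2\cdots$ with $x_t\in\delta(x_{t-1},e_t)$. It is a run \emph{from $S$} if $x_0\in S$. Let $\cP$ be the set of probability laws on runs, with the topology of convergence on finite prefixes. This space is compact and metrizable. Two distributions are \emph{within $\eps$} if their total variation distance is at most $\eps$.

\begin{mydef}(Prediction chain)
For $\nu\in\cP$ and $v\in E^*$, let $\nu(v)$ be the probability that the events begin with $v$. If $\nu(v)>0$, let $\nu^v$ be the conditional law of the run from instant $|v|$ onward. The \emph{prediction chain} on $\cP$ moves from $\nu$ to $\nu^e$, emitting $e$, with probability $\nu(e)$. A nonempty closed set that the chain cannot leave is \emph{invariant}. It is \emph{minimal} if it has no proper invariant subset. \hfill$\square$
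\end{mydef}

The map $\nu\mapsto\nu(e)$ is continuous, and $\nu\mapsto\nu^e$ is continuous where $\nu(e)>0$. We therefore have a Feller chain on a compact space, and the following standard facts apply; see, e.g., \cite{HL} for (P1).
\begin{itemize}
\item[(P1)] Every limit point of the time averages of the distributions of the chain is stationary. Every invariant set carries an ergodic stationary distribution, whose support is invariant.
\item[(P2)] The closure of the set reachable from a point is invariant. Every invariant set contains a minimal one. In a minimal set, every nonempty open subset is reachable from every point.
\item[(P3)] Suppose that from every point of an invariant set some word of positive probability achieves a goal, and that this word also works from nearby points. Then for every $\eps>0$ there is $T$ such that, from every point of the set, the goal is achieved within $T$ steps with probability at least $1-\eps$.
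\end{itemize}
Fact (P2) follows from continuity and Zorn's lemma. For (P3), take a finite subcover and repeat the trial. All three facts persist if we attach to $\nu$ a finite component that the events update deterministically.

\section{Anonymity and opacity under randomized state attacks}

\subsection{Problem setup}

We are given a family $\cA\subseteq2^X$ of attack sets and a budget $D\in\mathbb N$. At each instant $t\ge0$, having seen $e_1\cdots e_t$, the intruder may launch attacks. An attack on $A\in\cA$ returns $1$ if $x_t\in A$ and $0$ otherwise. At most $D$ attacks are allowed in total. The case $\cA=\{X_A\}$ is the attack model of \cite{LH}.

The intruder's \emph{estimate} starts as $X_0$. An event $e$ turns $S$ into $\delta(S,e)$. An attack on $A$ turns $S$ into $S\cap A$ or $S\setminus A$, according to the result. Let $\cV$ be the family of \emph{violating} estimates: the singletons for anonymity, and the nonempty subsets of a secret set $X_S$ for opacity.

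A \emph{deterministic strategy} chooses attacks as a function of past events and results. It \emph{succeeds} on a run if its estimate eventually belongs to $\cV$, and it \emph{fails} otherwise. Thus a violation must actually occur, as in the informal Problem~2 of \cite{LH}. The formal definition there asks that a violation remain reachable.

\subsection{Problem formulation}

\begin{mydef}(Value)
A \emph{randomized strategy} $\sigma$ is a probability distribution on deterministic strategies. The \emph{value} is
\[
\val=\sup_\sigma\ \inf_{\rho}\ \Pr(\sigma\text{ succeeds on }\rho),
\]
where $\rho$ ranges over the runs from $X_0$. We say that violation is \emph{limit-sure} if $\val=1$. \hfill$\square$
\end{mydef}

\begin{myprb}
Given $G$, $\cA$, $D$ and the property, is violation limit-sure?
\end{myprb}

\begin{myprb}
Given also a rational $\eps>0$, compute $\val$ up to $\eps$, and a strategy that succeeds on every run from $X_0$ with probability at least $\val-\eps$.
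\end{myprb}

The next example shows how far these problems are from their deterministic versions. It combines a binary counter with the timing effect of the hide-or-run game \cite{AHK}.

\begin{prop}\label{prop:gap}
For every $m\ge1$, there is an opacity instance with $3(m+1)$ states and one attack set such that $\val=1$ for $D=1$, while every deterministic strategy with fewer than $2^m$ attacks fails on some run.
\end{prop}

\begin{IEEEproof}
Let $X=\{0,\dots,m\}\times\{\circ,0,1\}$, with all states $(i,\circ)$ initial. A round consists of the event $\#$, which leads from $(i,\circ)$ to both $(i,0)$ and $(i,1)$, followed by one of these events:
\begin{itemize}
\item $g$ leads from $(i,1)$ to $(i,\circ)$;
\item $b_j$, $1\le j\le m$, leads from $(i,0)$ to $(i,\circ)$ for $i>j$, and from $(j,0)$ to all of $(0,\circ),\dots,(j-1,\circ)$;
\item $b_0$ leads from $(0,0)$ to $(1,\circ)$.
\end{itemize}
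The attack set consists of the states $(i,1)$. The non-secret states are $(0,\circ)$ and all $(i,0)$.

Between rounds the estimate is $I\times\{\circ\}$. Let $c=\sum_{i\in I\setminus\{0\}}2^{i-1}$. The event $g$ preserves $I$. An event $b_j$ with $j\in I\setminus\{0\}$ puts $0$ in $I$ and decreases $c$, by exactly one if $j$ is least. Every other $b_j$ causes a violation. So a run that avoids violation without attacks has fewer than $2^m$ rounds ending in some $b_j$. An attack in the middle of any other round succeeds. Attacking in a uniformly random one of the first $N$ rounds therefore guarantees $1-2^m/N$.

Against a deterministic strategy with fewer than $2^m$ attacks, answer each mid-round attack with $0$, and end that round with $b_j$ for the least $j\in I\setminus\{0\}$. End all other rounds with $g$. The estimate stays nonempty and non-violating, and by K\"onig's lemma some run produces these observations.
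\end{IEEEproof}

Let $\val_N$ be the value when the violation must occur by instant $N$. It is the value of a finite matrix game, so linear programming computes it along with an optimal strategy.

\begin{lem}\label{lem:minimax}
The sequence $\val_N$ increases to $\val$. There is a law $\mu$ on runs from $X_0$ under which no strategy succeeds with probability greater than $\val$.
\end{lem}

\begin{IEEEproof}
By the minimax theorem, there are laws $\mu_N$ under which no strategy succeeds by instant $N$ with probability greater than $\val_N$. Let $\mu$ be a limit point. Success by a fixed instant depends on a finite prefix, so
\[
\sup_\sigma\mu(\sigma\text{ succeeds})\le\lim_N\val_N\le\val .
\]
Averaging over runs shows that the left side is at least $\val$.
\end{IEEEproof}

\section{Verification of limit-sure violation}

A \emph{configuration} is a pair $(S,d)$ with $\emptyset\ne S\subseteq X$ and $0\le d\le D$. It is \emph{defensible} if there are $\gamma>0$ and a law on runs from $S$ under which every strategy with initial estimate $S$ and budget $d$ fails with probability at least $\gamma$. By Lemma~\ref{lem:minimax}, $\val<1$ if and only if $(X_0,D)$ is defensible. This section characterizes the defensible configurations.

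\subsection{Cores}

\begin{mydef}(Tokens and moves)
A \emph{token} is a triple $\theta=(S,Z,d)$ with $Z\subseteq S\subseteq X$ and $0\le d\le D$. It is \emph{open} if $Z\neq\emptyset$ and $S\notin\cV$. For $d\ge1$ and $A\in\cA$, its two \emph{$A$-children} are
\[
(S\cap A,Z\cap A,d-1),\qquad (S\setminus A,Z\setminus A,d-1).
\]
A \emph{move} is a pair $a=(e,R)$ with $R\subseteq\{(x,x'):x'\in\delta(x,e)\}$. It acts on tokens by $\theta a=(\delta(S,e),R(Z),d)$, where $R(Z)$ is the image of $Z$ under $R$. \hfill$\square$
\end{mydef}

A token describes an intruder facing a random run. Its estimate is $S$, the states of positive probability form $Z$, and $d$ attacks remain.

\begin{mydef}(Core)
A \emph{core} is a finite strongly connected directed multigraph, with at least one edge, whose edges are labeled by moves. Each node $q$ carries a nonempty set $Y_q\subseteq X$ and sets $O_q\subseteq L_q$ of open tokens, subject to the following conditions.
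\begin{itemize}
\item[(C1)] An edge $q\to q'$ labeled $(e,R)$ has $R\subseteq Y_q\times Y_{q'}$ and $R(Y_q)=Y_{q'}$.
\item[(C2)] Draw an arc $(q,x)\to(q',x')$ for each such edge and each $(x,x')\in R$. Then every arc lies on a cycle of arcs.
\item[(C3)] An edge $q\to q'$ labeled $a$ has $O_qa\subseteq O_{q'}$.
\item[(C4)] Every token in $L_q$ with positive budget has, for each $A\in\cA$, an $A$-child in $L_q$.
\item[(C5)] Every token in $L_q$ is carried by some path from $q$ into the set $O$ of the last node, and stays in the sets $L$ on the way. \hfill$\square$
\end{itemize}
\end{mydef}

Tokens in $O_q$ are safe for as long as the intruder waits. Tokens in $L_q$ have a chance of becoming so.

\begin{myeg}
Remove the counter from Proposition~\ref{prop:gap}. The states are $\circ,0,1$, a single event $b$ leads from $0$ to $\circ$, and $X_A=X_S=\{1\}$. A core is the cycle $q\to q'\to q$ labeled $(\#,\{(\circ,0)\})$ and $(b,\{(0,\circ)\})$. For all $d\le D$, the set $O_q=L_q$ contains $(\{\circ\},\{\circ\},d)$, and $O_{q'}=L_{q'}$ contains $(\{0,1\},\{0\},d)$ and $(\{0\},\{0\},d)$. \hfill$\triangle$
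\end{myeg}

\begin{lem}\label{lem:sound}
If $(S,Z,d)\in L_q$ for a node $q$ of a core, then $(S,d)$ is defensible.
\end{lem}

\begin{IEEEproof}
We generate the edges forward in time and the states backward. The conditional distribution of the current state then depends only on the current node, so waiting cannot make a relevant state improbable.

\emph{The law.} Let $p$ be the random walk on the core that picks outgoing edges uniformly, and let $\pi$ be its stationary distribution. For an edge $c:q\to q'$ labeled $(e,R)$ and $x'\in Y_{q'}$, let $B_c(x',\cdot)$ be uniform on $\{x:(x,x')\in R\}$. Consider the chain that steps backward along $c$, from $(q',x')$ to $(q,x)$, with probability $\pi(q)p(c)B_c(x',x)/\pi(q')$. By (C2) all its states are recurrent, so it has a stationary distribution of full support. The first marginal is stationary for the time reversal of $p$, and hence equals $\pi$. Writing the distribution as $\pi(q)b_q(x)$ gives positive probability vectors $b_q$ on $Y_q$ with
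\begin{equation}\label{eq:b}
b_q(x)=\sum_{c:q\to q'}p(c)\sum_{x'}b_{q'}(x')B_c(x',x).
\end{equation}

Let $\Pr_q$ be the law of the forward chain that starts at node $q$ with $x_0\sim b_q$, and steps along $c$ from $(q,x)$ to $(q',x')$ with probability $p(c)b_{q'}(x')B_c(x',x)/b_q(x)$. It generates runs of $G$. Take a function $h$ on $Y_q$, a path $\mathbf c=c_1\cdots c_t$ ending at $q_t$, and an event $H$ about the trajectory from instant $t$ onward. The probabilities telescope, giving
\begin{equation}\label{eq:tel}
\Ex_q[h(x_0);\mathbf c,H]=p(\mathbf c)\,\Ex_{q_t}[h_t(x_0);H],
\end{equation}
where $p(\mathbf c)=\prod_ip(c_i)$ and $h_t=B_{c_t}\cdots B_{c_1}h$.

\emph{Bounds on $h_t$.} Let $h=1_Z$, and let $Z_t$ be the image of $Z$ along the path. Always $h_t\ge n^{-t}1_{Z_t}$. Consider the graph on pairs $(q,Z)$, $Z\subseteq Y_q$, with edges $(q,Z)\to(q',R(Z))$. Call a pair \emph{sealed} if it lies in a bottom strongly connected component. Since $B_c1_Z\le1_{R(Z)}$, equation \eqref{eq:b} gives
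\[
b_q(Z)\le\sum_{c:q\to q'}p(c)\,b_{q'}(R(Z)).
\]
By the maximum principle, $b_q(Z)$ is constant on a bottom component. So equality holds there, and positivity of $b$ gives $B_c1_Z=1_{R(Z)}$. Thus $h_t=1_{Z_t}$ along every path from a sealed pair.

\emph{Induction on the budget.} For $\theta=(S,Z,d)\in L_q$, put
\[
F(q,\theta)=\inf_\sigma{\Pr}_q(x_0\in Z,\ \sigma\text{ fails}),
\]
where $\sigma$ starts from $(S,d)$ and may even see the edges. We prove $F(q,\theta)>0$ by induction on $d$. Let $\gamma>0$ be a lower bound on all entries of $b$ and, if $d\ge1$, on the finitely many values of $F$ with budget $d-1$.

Suppose that $\sigma$ first attacks right after a path $\mathbf c$, that the token stays in $L$ along $\mathbf c$, and that $h_t\ge\lambda1_{Z_t}$. By (C4) and \eqref{eq:tel}, this path contributes at least $p(\mathbf c)\lambda\gamma$ to the failure probability.

First let $\theta\in O_q$ with $(q,Z)$ sealed, and let $\tau$ be the instant of the first attack. By (C3), the preceding bound applies to every path, with $\lambda=1$. So $\{\tau<\infty\}$ contributes at least $\gamma\Pr_q(\tau<\infty)$. On $\{\tau=\infty\}$ there is no violation, and \eqref{eq:tel} gives $\Pr_q(x_0\in Z,\tau>t)\ge\gamma\Pr_q(\tau>t)$ for all $t$. Hence $F(q,\theta)\ge\gamma$.

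For any other $\theta\in L_q$, use (C5) and (C3) to fix a path $\mathbf c$ that carries $\theta$ through $L$ to a token of the kind just treated. Along $\mathbf c$, a strategy either attacks or waits until the end. In both cases it fails, with $x_0\in Z$, with probability at least $p(\mathbf c)n^{-|\mathbf c|}\gamma$. This completes the induction. Conditioning $\Pr_q$ on $x_0\in Z$ proves the lemma.
\end{IEEEproof}

For the converse, we extract a core from an arbitrary law. For $\nu\in\cP$ and $\theta=(S,Z,d)$, let
\[
f(\nu,\theta)=\inf_\sigma\nu(x_0\in Z,\ \sigma\text{ fails}),
\]
where $\sigma$ starts from $(S,d)$. This function is monotone in $Z$ and vanishes unless $\theta$ is open. It is upper semicontinuous in $\nu$, being the infimum over $\sigma$ and $N$ of the probability that $x_0\in Z$ and no violation occurs by instant $N$.

For $\nu(e)>0$, let $a(\nu,e)=(e,R)$, where $R$ is the support of $(x_0,x_1)$ under $\nu$ given $e_1=e$. A strategy may attack at once or wait one step. Therefore, if $\theta',\theta''$ are the $A$-children of $\theta$,
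\begin{align}
f(\nu,\theta)&\le f(\nu,\theta')+f(\nu,\theta''),\label{eq:attack}\\
f(\nu,\theta)&\le\sum_e\nu(e)\,f(\nu^e,\theta\,a(\nu,e)).\label{eq:wait}
\end{align}
Inequality \eqref{eq:wait} also holds for $d=0$.

\begin{lem}\label{lem:stat}
Let $\Pi$ be a stationary distribution of the prediction chain. If $f(\nu,\theta)>0$ with positive $\Pi$-probability, then $\theta\in L_q$ for a node $q$ of a core with at most $2^{2n^2}$ nodes.
\end{lem}

\begin{IEEEproof}
Let $(\nu_t,e_t)_{t\in\mathbb Z}$ be the two-sided stationary chain. Put $a_t=a(\nu_{t-1},e_t)$. Let $b_t$ be the distribution of the initial state under $\nu_t$, let $Y_t$ be its support, and let $L_t$ be the set of tokens on which $f(\nu_t,\cdot)$ is positive. Define
\[
O_t^0=L_t,\qquad O_t^{k+1}=(O_{t-1}^ka_t)\cap L_t .
\]
Thus $O_t^k$ consists of the tokens that have survived in $L$ for the last $k$ steps. These finite sets decrease with $k$ to a limit $O_t$, and $O_t=(O_{t-1}a_t)\cap L_t$. Hence $|O_t|\le|O_{t-1}|$. Stationarity forces equality almost surely, so $O_t=O_{t-1}a_t$.

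Let $q_t=(Y_t,O_t)$, which depends only on the chain up to time $t$. Take as nodes the values of $q_0$ that have positive probability, and as edges those of $(q_0,a_1,q_1)$. Put a token in $L_q$ if, with positive probability, $q_0=q$ and the token is in $L_0$. Then (C1) and (C3) hold, and (C4) follows from \eqref{eq:attack}.

For (C2), let $r(x,x')$ be the probability under $\nu_0$ that the first two states are $x,x'$, given that the first event is $e_1$. Give each arc the positive weight
\[
\Ex[r(x,x');\,q_0=q,\ a_1=a,\ q_1=q'].
\]
Given the past, $e_1$ has distribution $\nu_0(\cdot)$. So the weight leaving $(q,x)$ is $\Ex[b_0(x);q_0=q]$. The weight entering it is $\Ex[b_1(x);q_1=q]$, which is the same. The weights form a circulation, so every arc lies on a cycle.

For (C5), let $\vartheta\in L_q$, let $H=\{q_0=q,\ \vartheta\in L_0\}$, and put $\vartheta_t=\vartheta a_1\cdots a_t$. By \eqref{eq:wait}, $f(\nu_t,\vartheta_t)$ is a submartingale with values in $[0,1]$. Stopping it when it reaches zero yields
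\[
\Pr(H,\ \vartheta_t\in L_t\text{ for all }t\ge0)\ge\Ex[f(\nu_0,\vartheta);H]>0 .
\]
On this event, $\vartheta_k\in O_k^k$ for all $k$. Moreover, $\Pr(O_k^k\ne O_k)=\Pr(O_0^k\ne O_0)$ tends to zero. So, for large $k$, some path of positive probability carries $\vartheta$ through $L$ into $O_k$.

By (C2), the graph is a disjoint union of cores, and one of them has $\theta$ in a set $L_q$. Along a path, both $Y$ and $O$ are updated by the moves. A sequence of moves acts through two binary relations on $X$: the transition relation of its word and the composition of its relations $R$. Hence at most $2^{2n^2}$ nodes are reachable from any node.
\end{IEEEproof}

\subsection{A necessary and sufficient condition}

\begin{mydef}\label{def:W}(Verifier set)
A configuration $(S,d)$ is \emph{anchored} if some token $(S,Z,d)$ belongs to a set $L_q$ of a core with at most $2^{2n^2}$ nodes. The \emph{verifier set} $\cW$ is the least set that contains the anchored configurations and is closed under the following rule. Add $(S,d)$ whenever
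\begin{enumerate}
\item $S\notin\cV$;
\item $(\delta(S,e),d)\in\cW$ for some $e\in E$; and
\item $d=0$, or for each $A\in\cA$ one of $(S\cap A,d-1)$ and $(S\setminus A,d-1)$ is in $\cW$. \hfill$\square$
\end{enumerate}
\end{mydef}

\begin{thm}\label{thm:char}(Verification of limit-sure violation)
For a deadlock-free NFA with observable events, a configuration is defensible if and only if it belongs to $\cW$. In particular, $\val=1$ if and only if $(X_0,D)\notin\cW$.
\end{thm}

\begin{IEEEproof}
(If) Anchored configurations are defensible by Lemma~\ref{lem:sound}. Suppose that the rule adds $(S,d)$, and take a defending law for each configuration used in 2) and 3). For the law in 2), prefix every run with a predecessor in $S$ and the event $e$. Mix these laws with equal weights. A strategy begins either by waiting or by attacking some $A$, and the corresponding component bounds its failure probability from below.

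(Only if) We use induction on $d$. Let $(S,d)$ be defensible, so that $c=f(\nu,(S,S,d))>0$ for some $\nu$. Start the prediction chain at $\nu$, and put $S_t=\delta(S,e_1\cdots e_t)$. By \eqref{eq:wait} and monotonicity, $f(\nu_t,(S_t,S_t,d))$ is a submartingale. Stopping it when it falls below $c/2$ shows that, with probability at least $c/2$, it never does.

Let $\mathcal R$ be the family of estimates reachable from $S$ by a word along which every configuration with budget $d$ is defensible. The set
\[
\{\nu':f(\nu',(S',S',d))\ge c/2\text{ for some }S'\in\mathcal R\}
\]
is closed, and it contains each $\nu_t$ with probability at least $c/2$. By (P1) and the portmanteau theorem, some stationary distribution gives it mass at least $c/2$. By Lemma~\ref{lem:stat}, some $(S',d)$ with $S'\in\mathcal R$ is anchored.

Every defensible configuration with budget $d$ satisfies 1). It also satisfies 3), by \eqref{eq:attack} and the induction hypothesis. Applying the rule backward along the word from $S$ to $S'$ gives $(S,d)\in\cW$.
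\end{IEEEproof}

\begin{algorithm}[t]
\caption{Nondeterministic test for $\val<1$.}\label{alg:ver}
\KwIn{$G$, $\cA$, $D$, and the property.}
Guess a set of configurations and, for each of them, a core with at most $2^{2n^2}$ nodes\;
Reject unless every core satisfies (C1)--(C5) and anchors its configuration\;
Close the set under the rule of Definition~\ref{def:W}\;
Accept if the result contains $(X_0,D)$.
\end{algorithm}

\begin{mycom}
There are at most $2^n(D+1)$ configurations, $3^n(D+1)$ tokens and $|E|2^{n^2}$ moves. Parallel edges with the same label are never needed. Conditions (C1)--(C5) are local checks or graph reachability tests. Algorithm~\ref{alg:ver} thus takes nondeterministic time $2^{O(n^2)}$ times a polynomial in $|E|$, $|\cA|$ and $D$. This is exponential in the input size even if $D$ is written in binary.
\end{mycom}

\subsection{A matching lower bound}

\begin{thm}\label{thm:complexity}(Complexity of limit-sure violation)
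For deadlock-free NFAs with observable events, with $D$ part of the input, deciding whether $\val=1$ is coNEXPTIME-complete for both opacity and anonymity. It is coNEXPTIME-hard even to distinguish $\val=1$ from $\val=0$ for systems with deterministic transitions, several initial states, three events and one attack set. Here $D=1$ suffices for opacity, and $D\le n$ suffices for anonymity.
\end{thm}

\begin{IEEEproof}
Membership follows from Theorem~\ref{thm:char} and Algorithm~\ref{alg:ver}.

For hardness we use dependency quantified Boolean formulas. An instance consists of a CNF formula $\psi$ in variables $u_1,\dots,u_r,y_1,\dots,y_s$ and sets $\Delta_j\subseteq\{u_1,\dots,u_r\}$. It is \emph{true} if each $y_j$ can be chosen as a function of $\Delta_j$ so that $\psi$ holds for all values of $u$. Deciding truth is NEXPTIME-complete \cite{PRA}; CNF is obtained by adding auxiliary variables that depend on all of $u$. We assume that $r\ge2$ and that no clause is empty.

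\emph{The system.} It is a disjoint union of deterministic automata, called \emph{tracks}, each with one initial state. All tracks generate the same words, namely sequences of \emph{rounds}. A round consists of $r+s$ bits, which assign values to $u$ and $y$, followed by a fixed number of events $\#$. Every track stores its position in the round, so an estimate can be viewed as a set of tracks.

There is an \emph{idle} track, and there are $k$ \emph{test} tracks. Each test track computes a Boolean flag from the bits of a round.
\begin{itemize}
\item For each literal, one track flags whether that literal is true.
\item For each $i\le r$, a \emph{counter track} flags whether $u_i$ is the $i$th bit of $u^-+1$ modulo $2^r$. Here $u^-$ is the value of $u$ in the previous round, initially $2^r-1$.
\end{itemize}
With the least significant bit first, each track needs only constantly many bits besides the position.

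Among the $\#$ positions are \emph{selection positions}, each of which \emph{offers} a set of test tracks. There is one for each clause, offering its literals, and one for each counter track, offering that track. There is also one for each $y_j$. It offers the currently false literals over $\Delta_j$ together with the currently true literal over $y_j$. Whether a track is offered is determined by its own state. The last $\#$ position is the \emph{check position}. A set is \emph{refuted} there if all its flags are false.

If the instance is true, let $u$ count cyclically and let $y$ follow the witnessing functions. On this \emph{good word}, no offered set is refuted in any round. For a set offered for $y_j$, the reason is that any other round either changes a variable of $\Delta_j$ or keeps $y_j$.

If the instance is false, then on every infinite word some set is both offered and refuted infinitely often. Suppose otherwise. Eventually the counter is correct and $\psi$ holds in every round, so every value of $u$ recurs. No assignment to $\Delta_j$ recurs with both values of $y_j$, since the set offered with one value is refuted with the other. The eventual values of the $y_j$ are then witnessing functions, a contradiction.

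\emph{Timing the first attack.} Suppose that the instance is false. Call a selection position an \emph{opportunity} if its set $C$ is not pending. At an opportunity, $C$ becomes \emph{pending} until it is next refuted. These notions depend only on past events. Every word has infinitely many opportunities, and at most $2^k$ of them are never followed by a refutation of their set. The intruder attacks at a uniformly random one of the first $N$ opportunities. On every run, the chosen set $C$ is later refuted with probability at least $1-2^k/N$.

\emph{Opacity.} Let $D=1$. At a selection position, $X_A$ contains the idle track and the offered tracks. It contains no other states. The non-secret states are those of the idle track away from the check position, and those of the test tracks with a true flag at the check position.

If the instance is true, consider the idle run on the good word. An attack either leaves the estimate unchanged or reduces it to the idle track and an offered set. No violation follows, so $\val=0$. If the instance is false, time the attack as above. Result $0$ removes the idle track and is an immediate violation. Result $1$ gives a violation when $C$ is refuted. So $\val=1$.

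\emph{Anonymity.} Add one \emph{shadow} track and $k$ \emph{decoy} tracks, all copies of the idle track, and let $D=k+2$. Give each track except the idle one a new \emph{private} $\#$ position, where $X_A$ contains every track but that one. At a selection position, $X_A$ contains the idle, shadow, decoy and offered tracks. At the check position, it contains the idle and decoy tracks and the test tracks with a true flag. It contains no other states.

If the instance is true, consider again the idle run on the good word. Removing the decoys takes $k$ attacks at their private positions. Removing the shadow takes another attack, at its private position or at a check position. That attack spares all test tracks that are true in its round. These include at least two counter tracks, and they meet every offered set. The one remaining attack cannot remove them all, wherever it is made. So $\val=0$.

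If the instance is false, time the first attack as above. Note that private positions reduce any estimate of $j$ tracks to a singleton with at most $j-1$ attacks. After result $0$, at most $k$ tracks remain. After result $1$, attack again at the check position that refutes $C$. This leaves either the idle and decoy tracks, or $C$ and the shadow. Both sets have at most $k+1$ tracks, so the budget suffices and $\val=1$.
\end{IEEEproof}

\section{Synthesis of a near-optimal attack strategy}

Lemma~\ref{lem:minimax} provides strategies whose guarantees converge to $\val$, but it does not say when to stop. We now construct finite certificates for upper bounds on $\val$, and show that these bounds come arbitrarily close to it.

\subsection{Local defenses}

\begin{mydef}(Local defense)
A \emph{local defense} has three independent sources of randomness, all with rational probabilities: a finite-valued variable $\omega$, a finite Markov chain $(q_t)_{t\ge0}$, and a finite-valued i.i.d.\ sequence $(\zeta_t)_{t\ge0}$. The event $e_t$ is a function of $q_t$. For some fixed $\ell$, the \emph{draft} $y_t\in X\cup\{\bot\}$ is a function of $\omega$ and of the window $(q_s,\zeta_s)_{s\ge0,\,|s-t|\le\ell}$. The symbol $\bot$ is a \emph{blank}. A \emph{completion} is a run from $X_0$ with events $e_t$ and with $x_t=y_t$ whenever $y_t\ne\bot$.

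An intruder plays against the defense by observing the chain and reading its attack results from the drafts. It wins if its estimate enters $\cV$ or if it attacks a blank. Let $\alpha$ be the infimum, over strategies with budget $D$, of the probability of not winning. Let $\beta$ be the probability that no completion exists. The \emph{score} of the defense is $\alpha-\beta$. \hfill$\square$
\end{mydef}

\begin{lem}\label{lem:score}
The score of a local defense is a computable rational number, and it is at most $1-\val$.
\end{lem}

\begin{IEEEproof}
Let the system follow the lexicographically first completion, or a fixed run from $X_0$ if there is none. A strategy that does not win against the drafts fails on every completion. So every strategy fails with probability at least $\alpha-\beta$.

By K\"onig's lemma, there is no completion exactly when the subset construction along the events and drafts reaches $\emptyset$. Hence $\beta$ is a reachability probability in a finite Markov chain.

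For $\alpha$, fix a path of the chain and a string of assumed attack results. A deterministic strategy then determines its attacks and estimates. The probability that the drafts really give these results depends only on the following \emph{record}. For each attack, it lists the attack set, the assumed result, the window of chain states, and the time since the previous attack, truncated at $2\ell+1$. There are finitely many records.

Now let fair coins supply the results. If no violation ever occurs and $i$ attacks are made, pay $2^i$ times the probability attached to the final record; otherwise pay $0$. The expected payment equals the probability of not winning. The recent chain states, the estimate, the partial record with its timers, and a violation flag form the state of a finite Markov decision process. The payment is the eventual value of a reward on these states, hence its long-run average. The least expected payment is therefore computable by linear programming \cite{Put}.
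\end{IEEEproof}

\begin{lem}\label{lem:complete}
The supremum of the scores of local defenses is $1-\val$.
\end{lem}

We explain the construction before giving the proof. The defense follows an optimal law until that law is close to a stationary regime. It then draws long blocks of states independently, with statistics fixed by a hidden label. The cuts between blocks are placed at a secret random offset, so the intruder is unlikely to attack near one. An attack on a block can be imitated against the optimal law, by waiting for a random occurrence of the same visible situation. Hence the defense is almost as good as the optimal law.

\begin{IEEEproof}
Fix a small $\eps>0$. Constants in $O(\eps)$ depend only on $D$. Steps 1--3 are carried out for every minimal set $K\subseteq\cP$.

\emph{Step 1: Markers.}
Among the words that have positive probability at some point of $K$, choose $w$ minimizing $r=|\im\delta_w|$. Attach to $\nu$ a \emph{marker} $m:2^X\to2^X$, and let $z=(\nu,m)$ move to $z^e=(\nu^e,\delta_e\circ m)$ with probability $z(e)=\nu(e)$. Choose $\nu\in K$ with $\nu(w)>0$. Let $\hat K$ be a minimal subset of the closure of the set reachable from $(\nu^w,\delta_w)$. It projects onto $K$.

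Each marker of $\hat K$ is $\delta_v$ for a word $v$ that begins with $w$ and has positive probability in $K$. So it preserves unions and takes exactly $r$ values. Call a word \emph{legal} from such a marker $m$ if it visits only markers of $\hat K$. For a legal word $v$, counting values gives:
\begin{itemize}
\item[(M1)] $\delta_v$ is injective on $\im m$;
\item[(M2)] if $v$ contains $w$ as a factor, then $\im\delta_v=\im(\delta_v\circ m)$.
\end{itemize}
Call $I\subseteq X$ \emph{safe} if $m(I)\notin\cV$ for every marker $m$ of $\hat K$. Call a legal word \emph{settling} if it contains $w$ and afterwards visits every marker of $\hat K$. From (M2) we obtain:
\begin{itemize}
\item[(M3)] An estimate that passes through a settling word without attack or violation ends as $m(I)$, with $m$ the current marker and $I$ safe. Until the next attack, it remains the image of $I$ under the current marker.
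\end{itemize}
By (P2) and (P3), there is $k\ge1$ such that, from every point of $\hat K$, the next $k$ events form a settling word with probability at least $1-\eps$. Fix an integer $M\ge2^Dk/\eps$.

\emph{Step 2: A finite chain for the events.}
We construct a finite set $Q\subseteq\hat K$, open neighborhoods $U(q)$ that cover $\hat K$ and have constant markers, and a Markov chain on $Q$. Each step emits an event, which determines the next state and updates the marker exactly. We require the following.
\begin{itemize}
\item[(T)] Let a path from $q$ to $q'$ emit $v$, with $|v|\le M$, and let $z\in U(q)$. Then $z(v)>0$, and the laws of the next $2M$ events under $z^v$ and under the finite chain from $q'$ are within $\eps$.
\end{itemize}
Put $\eta=\eps/(6|E|M)$. Let $Q$ be a fine net of $\hat K$, and let the sets $U(q)$ be small balls that cover $\hat K$. At $q$, discard the events with $q(e)<\eta$. On the other events, use a rational distribution within $2|E|\eta$ of $q(\cdot)$. After emitting $e$, move to a net point nearest to $q^e$.

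The map $z\mapsto z^e$ is uniformly continuous on $\{z:z(e)\ge\eta/2\}$. Hence, if the net is fine enough, the following holds along every path of length at most $3M$ from $q$. The trajectory of each $z\in U(q)$ is defined, it has the same markers as the path, and its next-event laws stay within $\eta/2$ of those of the net points. Each step then has error at most $3|E|\eta$, and (T) follows.

\emph{Step 3: Labels.}
Take an ergodic stationary distribution on $\hat K$. By minimality it has full support. Draw $z_0$ from it, and then draw a run from the first component of $z_0$. Let $z_t=z_0^{e_1\cdots e_t}$, with marker $m_t$. The process $(z_t,x_t,e_{t+1})$ is stationary, and $(z_t,e_{t+1})$ is ergodic.

Almost surely there is $J\subseteq X$ such that $x_t\in m_t(J)$ for all $t$, and
\begin{equation}\label{eq:class}
\delta(x_s,e_{s+1}\cdots e_t)=m_t(J)
\end{equation}
whenever $e_{s+1}\cdots e_t$ contains $w$. To see this, note that $w$ recurs almost surely. For such $s$ and $t$, the left side equals $m_t(I)$ for some $I$, by (M2). Let $J_s$ be the union of all these $I$. It is one of them, and by (M1) it does not depend on $t$. Since $x_{s+1}\in\delta(x_s,e_{s+1})$, we have $m_t(J_{s+1})\subseteq m_t(J_s)$ for large $t$, and so $J_{s+1}\subseteq J_s$. A stationary decreasing sequence of subsets of $X$ is constant, which gives $J$. Finally, $x_t\in m_t(J)$ holds for all large $t$, and hence for all $t$ by stationarity.

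For $q\in Q$, $v\in E^M$ and $\xi\in X^M$, consider the instants $s$ with
\[
z_s\in U(q),\quad e_{s+1}\cdots e_{s+M}=v,\quad x_s\cdots x_{s+M-1}=\xi .
\]
By Birkhoff's theorem they have a limiting frequency, which may depend on the run. By ergodicity, the sum of these frequencies over $\xi$ is the constant $\Pr(z_0\in U(q),\,e_1\cdots e_M=v)$. Where this constant is positive, division gives a distribution $\kappa(\xi\mid q,v)$. By (T), this covers every $v$ that the finite chain can emit from $q$. The pair $(\kappa,J)$ is the \emph{label} of the run. Every $\xi$ in the support of $\kappa$ occurs in the run. So it is a path of $G$ that starts in $m(J)$, where $m$ is the marker of $q$, and it obeys \eqref{eq:class}.

By Fubini's theorem, fix $z^*=(\nu^*,m^*)$ such that, for $z_0=z^*$, almost every run has a label with these properties. Fix $q^*$ with $z^*\in U(q^*)$.

Now let $v$ be emitted by a path from $q$, with $|v|<M$. An \emph{occurrence} of $(q,v)$ is an instant $s$ with $z_s\in U(q)$ that is followed by $v$. Its \emph{content} is the pair $(e_{s+1}\cdots e_{s+M},\,x_s\cdots x_{s+M-1})$. The \emph{ideal law} of a content extends $v$ to length $M$ by the finite chain, and then draws the states from $\kappa$. The empirical distribution of the contents converges. In the limit, $v$ is extended according to a mixture of laws $z^v$ with $z\in U(q)$, and the states follow $\kappa$. By (T), this limit is within $\eps$ of the ideal law.

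Put $s_0=2M$. We can therefore choose integers $n_1,s_1,\dots,n_D,s_D$, in this order, so that a set of runs of $\nu^*$-probability at least $1-\eps$ has the following property.
\begin{itemize}
\item[(S)] For every $i\le D$ and every $(q,v)$, the first $n_i$ occurrences from instant $s_{i-1}$ onward precede $s_i-M$, and their empirical distribution is within $2\eps$ of the ideal law.
\end{itemize}
Call the prefixes of length $s_D$ of these runs \emph{typical}. Give each typical prefix the label of one such run that extends it. Replace its $\kappa$ by rational distributions within $\eps$ that have the same supports. Property (S) then holds with $3\eps$.

Let $\cN_K$ be the set of laws whose first $s_D$ steps are at distance less than $\eps$ from those of $\nu^*$. This set is open and meets $K$.

\emph{Step 4: The defense.}
Let $\mu$ be the law of Lemma~\ref{lem:minimax}. By (P2) and (P3), there is $T$ such that the prediction chain from $\mu$ enters $\bigcup_K\cN_K$ within $T$ steps with probability at least $1-\eps$. Let $\tau$ be the entrance time. To each of the finitely many entrance words of length at most $T$, attach a set $K$ whose $\cN_K$ it enters. The defense emits events according to $\mu$ until $\tau$, and then follows the finite chain of $K$ from $q^*$.

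For each attached $K$, draw an independent secret \emph{phase} $\varphi$, uniform in $\{0,\dots,M-1\}$. Cut time at the instants
\[
t_j=\tau+k+\varphi+(j-1)M,\qquad j\ge1 .
\]
Block $0$ is $[0,t_1)$, and block $j\ge1$ is $[t_j,t_{j+1})$. The \emph{margin} of block $j$ consists of the instants strictly between $t_{j+1}-k$ and $t_{j+1}$. Its \emph{closing word} consists of the last $k$ events up to $t_{j+1}$. Margins are always blank. The other drafts are as follows.
\begin{itemize}
\item Draw a run $\rho$ from $\mu$ conditioned on $e_1\cdots e_{t_1}$. Call $\rho$ typical if its $s_D$ steps after $\tau$ form a typical prefix, and let $(\kappa,J)$ be the label of that prefix. Block $0$ uses the states of $\rho$.
\item If block $j\ge1$ starts at $q$ and emits $v$, draw $\xi$ independently from $\kappa(\cdot\mid q,v)$. Use $\xi$ if the closing word contains $w$, and blanks otherwise.
\end{itemize}
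If $\tau>T$, or the conditioning is impossible, or $\rho$ is not typical, make all drafts blank. When $\tau>T$, the later events are arbitrary.

Only finitely many finite distributions are taken from $\mu$. Replace them by rational ones with the same supports, at a total error of $\eps$. The result is a local defense. Its chain remembers a sufficiently long initial segment and counts time modulo $M$. The variable $\omega$ holds the phases and a finite prefix of $\rho$ for each possible word of block $0$. The variable $\zeta_{t_j}$ holds a sample $\xi$ for each label and each $(q,v)$.

For fixed phases, the word of block $0$ has the same law as under $\mu$ up to $O(\eps)$, by (T) and the definition of $\cN_K$. So the law of $\rho$ is within $O(\eps)$ of $\mu$. With probability $1-O(\eps)$, the run $\rho$ is typical and the first closing word contains $w$.

In that case a completion exists. Let $m_t$ now denote the marker of the finite chain. The sets $m_t(J)$ are nonempty, by (M1) and $m^*(J)\ne\emptyset$. Every state of $m_{t_{j+1}}(J)$ ends a path through block $j$ that agrees with the drafts and starts in $m_{t_j}(J)$, or in $X_0$ when $j=0$. For a blank block this is immediate, and otherwise it follows from \eqref{eq:class}. Concatenating these paths backward and applying K\"onig's lemma gives a completion. Thus $\beta=O(\eps)$.

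\emph{Step 5: Imitating an intruder.}
Fix a deterministic strategy $\sigma$ against the defense. Let it read its results from $\rho$ and the samples $\xi$, and stop the play if it attacks in a margin. Call the play \emph{spoiled} if
\begin{enumerate}
\item no typical $\rho$ was drawn;
\item $\sigma$ attacks in a margin; or
\item the closing word of block $0$, or of an attacked block, is not settling.
\end{enumerate}
An unspoiled play is also the play against the drafts, and it attacks no blank.

Case 1) has probability $O(\eps)$. For case 2), fix the path of the chain. Over all strings of results, $\sigma$ can attack at fewer than $2^D$ instants. The phase is independent of the path, so case 2) has probability at most $2^Dk/M\le\eps$. For case 3), the closing word of block $0$ is settling with probability at least $1-2\eps$, by Steps 1 and 2. The same bound holds conditionally for each attacked later block, because its closing word still lies in the future at a first attack outside the margin. So plays are spoiled with probability $O(\eps)$.

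We now define a randomized strategy $\sigma'$ for the real system under $\mu$. It draws the phases and runs $\sigma$ on the real block $0$. It then simulates the finite chain with private coins until $\sigma$ requests an attack. Suppose that this happens in the $i$th attacked block after block $0$, and that this block started at $q$ and has emitted $v$ so far.

The strategy $\sigma'$ computes the points $z_s$ from the real events, starting with $z^*$ at time $\tau$. It waits for a uniformly random one of the first $n_i$ real occurrences of $(q,v)$ from instant $\tau+s_{i-1}$ onward. Once $v$ has been read there, the real events complete the simulated block, and the attacks of $\sigma$ in this block are executed on the real system. The private simulation then resumes. If any of these operations is impossible, $\sigma'$ stops attacking. It uses at most $D$ attacks.

Couple the real run with $\rho$, which is possible up to error $O(\eps)$. Condition on this entire run, assumed typical, and on all earlier choices. The content selected by $\sigma'$ then depends only on a fresh uniform index. By (S), its law is within $3\eps$ of the ideal law. The ideal law is exactly the conditional law of the corresponding block in the defense. Property (S) also ensures that the selected occurrences are disjoint and in the right order. Coupling at most $D$ blocks in turn, we make the simulated play equal to the play against the defense with probability $1-O(\eps)$.

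Suppose that these plays are equal and unspoiled. The real and simulated estimates agree in block $0$. Suppose that they agree at the end of block $0$ or of an attacked block, with no violation so far. The markers also agree there, and by (M3) both estimates equal $m(I)$ for a safe $I$. So the simulated play has no violation before its next attack. At the start of the next attacked block and of the selected occurrence, the markers agree again, because $z_s\in U(q)$. Both estimates are then the image of $I$ under the same marker, and they agree throughout that block.

Hence a violation in the simulated play implies that $\sigma'$ succeeds. By Lemma~\ref{lem:minimax}, this has probability at most $\val$. We conclude that $\alpha\ge1-\val-O(\eps)$. Together with Step 4 and Lemma~\ref{lem:score}, this proves the lemma.
\end{IEEEproof}

\subsection{The synthesis algorithm}

\begin{algorithm}[t]
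\caption{Synthesis of an $\eps$-optimal strategy.}\label{alg:syn}
\KwIn{$G$, $\cA$, $D$, the property, and a rational $\eps>0$.}
Fix an effective enumeration of all local defenses\;
\For{$N=1,2,\dots$}{
Compute $\val_N$ and a strategy $\sigma_N$ attaining it\;
Compute the largest score $u_N$ among the first $N$ defenses\;
\If{$1-u_N-\val_N\le\eps$}{return $\val_N$ and $\sigma_N$.}
}
\end{algorithm}

\begin{thm}\label{thm:approx}(Approximation of the value)
For every deadlock-free NFA with observable events, every $\cA$ and $D$, and either property, Algorithm~\ref{alg:syn} terminates. It returns a rational number in $[\val-\eps,\val]$ and a finitely described randomized strategy that succeeds with at least this probability on every run from $X_0$.
\end{thm}

\begin{IEEEproof}
Lemmas~\ref{lem:minimax} and~\ref{lem:score} show that each step is effective and that $\val_N\le\val\le1-u_N$. Both bounds converge to $\val$, by Lemmas~\ref{lem:minimax} and~\ref{lem:complete}.
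\end{IEEEproof}

\begin{myrek}
Theorem~\ref{thm:approx} has no analogue for a system with given transition probabilities, even for opacity with $D=1$. No algorithm approximates, to a given accuracy, the supremum $p$ of the acceptance probabilities of a probabilistic automaton \cite{MHC}. Given such an automaton, add a letter that resets it, and emit letters uniformly at random. With probability $1/2$, start instead in a new non-accepting state that loops on all letters. Let $X_A=X_S$ be the set of accepting states. A violation occurs exactly when the attack returns $1$. The intruder can wait for a reset followed by any word it likes, so the supremum of its success probabilities is $p/2$.
\end{myrek}

\section{Conclusions}

For deadlock-free automata with observable events, the security of a system against boundedly many randomized state attacks can be determined algorithmically. Limit-sure violation is coNEXPTIME-complete, and the best guaranteed success probability can be approximated together with a strategy. For opacity, a deterministic analysis can overestimate the required number of attacks exponentially.

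Several questions remain open. The termination proof of Algorithm~\ref{alg:syn} uses compactness and gives no complexity bound, while Theorem~\ref{thm:complexity} shows that approximation is at least coNEXPTIME-hard. We have not settled whether $\val$ can be compared exactly with a threshold in $(0,1)$, nor the exact complexity for anonymity with a fixed budget. The combination with actuator attacks proposed in \cite{LH} also lies outside our model, because such attacks change the run.

\end{document}
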